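# Sharp Learning Rates for Kernel Machines with a Learned Metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the statistical price of learning an arbitrary Mahalanobis metric inside a radial kernel on $\mathbb R^d$. The known distribution-free bounds charge $d^2$, the number of entries of the metric. For classification at margin $\gamma$, we show that Gaussian kernels with a learned covariance have margin dimension $d/\gamma+1/\gamma^2$, up to a factor polylogarithmic in $d$. For every other radial kernel that is positive definite in all dimensions, including the Gaussian kernel with an intercept, the margin dimension is $\min\{d/\gamma^2,\ d^2+1/\gamma^2\}$ up to constants. For the latter kernels we also show that the minimax rate of regression over functions of norm at most $R$ is $\min\{1,\ R\sqrt{d/n},\ d^2/n+R/\sqrt n\}$, and that least squares attains it. The input distribution, the rank of the metric and its norm are unrestricted.

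## 1 Introduction

A radial kernel depends on the metric used to compare inputs, and many methods fit this metric to the data. Poggio and Girosi (1990) proposed learning a linear map inside a radial basis function network. Chapelle et al. (2002) tuned the input scalings of a support vector machine. Fukumizu et al. (2009) and Chen et al. (2023) used learned linear maps for dimension reduction. The recursive feature machine of Radhakrishnan et al. (2024) alternates kernel regression with updates of a full $d\times d$ matrix (see also Zhu et al., 2026). A basic question about these methods is how many samples the metric costs.

Srebro and Ben-David (2006) showed that a kernel family costs its pseudo-dimension, up to logarithms. For Gaussian kernels with a learned covariance, this gives complexity $\tilde O(d^2+1/\gamma^2)$ at margin $\gamma$. Ying and Campbell (2009) used Rademacher chaos, and their bound gives $\tilde O(d^2/\gamma^2)$ for the same family. Verma and Branson (2015) studied Mahalanobis metrics of bounded norm. Follain and Bach (2024) obtained a rate $\tilde O(\sqrt{d/n})$ for averages of Brownian kernels over one-dimensional projections. Huang et al. (2025) analyzed ridge regression with a learned map of bounded norm and low rank. For the related problem of learning from triplets, Arvanitakis et al. (2026) determined the margin dimension through one-dimensional embeddings. To our knowledge, the true complexity of the unrestricted family of Srebro and Ben-David has remained unknown.

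We settle this question up to a polylogarithmic factor for the Gaussian kernel, and up to constants for all other radial kernels that are positive definite in every dimension. The two answers differ polynomially. At margin $\gamma=d^{-1/2}$, the Gaussian family has margin dimension $\tilde\Theta(d^{3/2})$, while the Laplace family has margin dimension $\Theta(d^2)$. Adding an intercept to the Gaussian kernel also raises the dimension to $\Theta(d^2)$. For the non-Gaussian kernels, we then determine the minimax rate of regression, with no logarithmic gap in any parameter.

## 2 Preliminary

### 2.1 Problem Formulation

For a profile $\phi$ and a positive semidefinite $d\times d$ matrix $\Sigma$, let
$$k_\Sigma(x,x')=\phi\big((x-x')^\top\Sigma(x-x')\big),$$
and let $\mathcal H_\Sigma$ be the reproducing kernel Hilbert space (RKHS) of $k_\Sigma$. For $R\ge1$ we study
$$\mathcal F(R)=\bigcup_{\Sigma\succeq0}\{f\in\mathcal H_\Sigma:\ \|f\|_{\mathcal H_\Sigma}\le R\}.$$

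*Classification.* Points $x_1,\dots,x_n$ are *shattered* if, for each $y\in\{\pm1\}^n$, some $f\in\mathcal F(R)$ satisfies $y_if(x_i)\ge1$ for all $i$. The *margin dimension* $V(d,R)$ is the largest size of a shattered set. The corresponding margin is $\gamma=1/R$.

This number is the VC dimension of a partial concept class. Hence, for distributions with $Yf(X)\ge1$ almost surely for some $f\in\mathcal F(R)$, the optimal sample complexity for error $\varepsilon$ and confidence $1-\delta$ is
$$\Theta\Big(\frac{V(d,R)+\log(1/\delta)}{\varepsilon}\Big)$$
(Alon et al., 2021; Aden-Ali et al., 2023).

*Regression.* We observe i.i.d. pairs $(x_i,y_i)_{i=1}^n$. The inputs lie in a known set $\mathcal X\subset\mathbb R^d$ and have an unknown law $\Pi$. Let $\mathcal F_1(R)=\{f\in\mathcal F(R):\sup_{\mathcal X}|f|\le1\}$. The least squares estimator is any $\hat f\in\mathcal F_1(R)$ with
$$\frac1n\sum_i(y_i-\hat f(x_i))^2\le\inf_{f\in\mathcal F_1(R)}\frac1n\sum_i(y_i-f(x_i))^2+\frac1n. \tag{1}$$

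### 2.2 Notations and Assumptions

**Assumption 1 (Radial Assumption).**
(A1) $\phi(t)=\int e^{-st}\,\nu(\mathrm ds)$ for a probability measure $\nu\ne\delta_0$ on $[0,\infty)$.

By Schoenberg (1938), this covers all continuous, nonconstant, normalized radial kernels that are positive definite in every dimension. Examples are the Gaussian, Laplace, Matérn and inverse multiquadric kernels. We call $\phi$ *Gaussian* if $\nu$ is a point mass. The profile $(1+e^{-t})/2$ represents the Gaussian kernel with an intercept. Leaving the intercept unpenalized changes $R$ by at most a factor of two in $V(d,R)$, since a function that takes both signs has an intercept of size at most $R$.

**Assumption 2 (Regression Assumption).**
(A2) $|Y|\le1$, and $\mathbb E[Y\mid X]=f^*(X)$ for some $f^*\in\mathcal F_1(R)$.

Given $x_1,\dots,x_n$, we write $K_\Sigma$ for the Gram matrix, $\|f\|_n^2=\frac1n\sum_if(x_i)^2$, and $\langle v,f\rangle=\sum_iv_if(x_i)$ for $v\in\mathbb R^n$. The Euclidean norm is $|\cdot|$, and $\sigma_i$ are independent Rademacher variables. The letter $C$ denotes universal constants that may change from line to line.

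## 3 Convergence Rate with a Learned Metric

Define
$$\Psi(n,d,R)=\min\Big\{1,\ R\sqrt{\frac dn},\ \frac{d^2}n+\frac R{\sqrt n}\Big\}.$$

**Theorem 1.** *Under (A1) and (A2), the estimator (1) satisfies*
$$\mathbb E\|\hat f-f^*\|_{L_2(\Pi)}^2\le C\,\Psi(n,d,R).$$

**Theorem 2.** *Under (A1), $V(d,R)\le C\min\{dR^2,\ d^2+R^2\}$.*

Both theorems are proved in Appendix A. When $R^2\le d$, the rate $\Psi$ has three nontrivial regimes.

- For $dR^2\le n\le d^3/R^2$, it is of order $R\sqrt{d/n}$. Learning starts at a sample size linear in $d$.
- For $d^3/R^2\le n\le d^4/R^2$, it is of order $d^2/n$. The metric behaves like a finite-dimensional parameter.
- For $n\ge d^4/R^2$, it is of order $R/\sqrt n$, which is the worst-case rate with a known metric.

For the Gaussian kernel, Theorem 2 can be improved by a polynomial factor.

**Theorem 3.** *If $\phi$ is Gaussian, then $V(d,R)\le C\big(dR\log^9(2d)+R^2\big)$.*

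The proof is in Appendix B. It rests on the factorization $e^{-|u-u'|^2/2}=e^{-|u|^2/2}e^{-|u'|^2/2}e^{u^\top u'}$. The first factor does not affect the sign of a classifier, and the second can be absorbed into its coefficients. The remaining exponential sum can be compressed by a complex projection of rank about $R$.

### 3.1 Comparison with existing bounds

The pseudo-dimension of $\{k_\Sigma\}$ is exactly $d(d+1)/2$. Indeed, $\phi$ is strictly decreasing, and the positive semidefinite cone has nonempty interior. The earlier bounds therefore cannot be improved by a better estimate of the pseudo-dimension.

| Result | Bound on $V(d,R)$ |
|---|---|
| Srebro and Ben-David (2006) | $\tilde O(d^2+R^2)$ |
| Ying and Campbell (2009) | $\tilde O(d^2R^2)$ |
| This paper, Gaussian $\phi$ | $\tilde\Theta(dR+R^2)$ |
| This paper, all other $\phi$ | $\Theta(\min\{dR^2,\ d^2+R^2\})$ |

For regression, the covering numbers of Srebro and Ben-David lead to $\tilde O(d^2/n+R/\sqrt n)$ by standard arguments. Theorem 1 improves this polynomially in the first regime and removes the logarithms in the other two. The results of Follain and Bach (2024) and Huang et al. (2025) concern different function classes and are not directly comparable.

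## 4 Lower bound of learning rate

The kernels for which Theorems 1 and 2 are tight are described by the following condition.

**Assumption 3 (Mixture Assumption).**
(A3) $\nu$ is not a point mass.

**Theorem 4.** *Assume (A1). There are $c,R_0>0$, depending only on $\phi$, such that the following hold for all $d\ge1$.*

1. *Under (A3), $V(d,R)\ge c\min\{dR^2,\ d^2+R^2\}$ for $R\ge R_0$.*
2. *If $\phi$ is Gaussian, $V(d,R)\ge c(dR+R^2)$ for $R\ge R_0$.*
3. *Under (A3), for all $n\ge1$ and $R\ge1$ there are $\mathcal X$ and $\Pi$ such that*
$$\inf_{\hat f}\ \sup\ \mathbb E\|\hat f-f^*\|_{L_2(\Pi)}^2\ge c\,\Psi(n,d,R).$$
*The infimum is over all estimators, and the supremum is over distributions with marginal $\Pi$ that satisfy (A2).*

The proof is in Appendix C. In particular, under (A3), least squares is minimax optimal up to a constant in every regime.

## 5 Conclusion and Discussion

The number of entries of a learned metric gives its statistical cost only when the margin is small or the sample is large. At larger margins the cost is $d/\gamma^2$, with one exception: for the Gaussian kernel without an intercept it is about $d/\gamma$.

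Three questions remain. We do not know whether any logarithm is needed in Theorem 3. Theorem 1 applies to the Gaussian kernel without an intercept, but we have not determined the minimax regression rate in that case. Finally, problem (1) is nonconvex, and we make no claim about efficient computation.

## Appendix A. Proof of Theorems 1 and 2

We use five known facts.

**(F1) Sign patterns** (Warren, 1968; Goldberg and Jerrum, 1995). Any $N$ real polynomials of degree at most $D$ in $q$ variables realize at most $(8eD\max\{1,N/q\})^q$ sign vectors in $\{-1,0,1\}^N$.

**(F2) Random projection** (Johnson and Lindenstrauss, 1984). Given $\Sigma\succeq0$, $\delta\in(0,1]$ and $N\ge2$ vectors $z$, there is a matrix $W$ with $\lceil C\delta^{-2}\log N\rceil$ rows such that each of the vectors satisfies
$$(1+\delta)^{-1}|Wz|^2\le z^\top\Sigma z\le(1+\delta)|Wz|^2.$$

**(F3) Covering** (Haussler, 1995). A $[0,1]$-valued class of pseudo-dimension at most $d$ has $L_2(\mu)$ covering numbers satisfying $\log N(\varepsilon)\le Cd\log(2/\varepsilon)$, for every probability measure $\mu$ and $\varepsilon\le1$.

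**(F4) Chaos chaining** (de la Peña and Giné, 1999, Chapter 5). Let $\alpha\in\mathbb R^n$ with $|\alpha|=1$, and put
$$Z(h)=\sum_{i\ne j}\sigma_i\sigma_j\alpha_i\alpha_jh(x_i-x_j),\qquad \mu=\sum_{i,j}\alpha_i^2\alpha_j^2\delta_{x_i-x_j}.$$
If $\|h\|_{L_2(\mu)}\le r$ on a class $\mathcal G$, then
$$\mathbb E\sup_{h\in\mathcal G}|Z(h)|\le C\int_0^r\big(1+\log N(\varepsilon,\mathcal G,L_2(\mu))\big)\,\mathrm d\varepsilon.$$

**(F5) Contraction** (Meir and Zhang, 2003). For $L$-Lipschitz functions $\varphi_i$ and any functional $b$,
$$\mathbb E\sup_h\Big[b(h)+\sum_i\sigma_i\varphi_i(h(x_i))\Big]\le\mathbb E\sup_h\Big[b(h)+L\sum_i\sigma_ih(x_i)\Big].$$

We also use that a Hamming ball of radius $m/10$ in $\{\pm1\}^m$ has at most $2^{m/2}$ points.

**Lemma 5.** *Let $T_{q,t}$ be the Taylor polynomial of degree $q-1$ of $u\mapsto\phi(tu)$ at $u=1$. For all $t,u\ge0$,*
$$|\phi(tu)-T_{q,t}(u)|\le|u-1|^q.$$

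*Proof.* For $\phi(t)=e^{-t}$, the remainder is $e^{-t}\sum_{j\ge q}t^j(1-u)^j/j!$. If $u\le1$, it lies in $[0,(1-u)^q]$. If $u>1$, Lagrange's formula bounds its modulus by $e^{-t}t^q(u-1)^q/q!\le(u-1)^q$. For general $\phi$, replace $t$ by $st$ and integrate over $\nu$. ∎

### A.1 A global bound

We write the kernel as a series of averages of low-rank functions, using Richardson extrapolation and the antithetic differences of multilevel Monte Carlo (see Giles, 2015). Each level is controlled by a peeled ratio bound (van de Geer, 2000). The denominator of that bound is affine in the norm, so it can be summed over components, as in Suzuki (2011, Appendix A).

**Proposition 6.** *For all $x_1,\dots,x_n\in\mathbb R^d$ and $\alpha\in\mathbb R^n$,*
$$\mathbb E\sup_{\Sigma\succeq0}\sum_{i,j}\sigma_i\sigma_j\alpha_i\alpha_jk_\Sigma(x_i,x_j)\le Cd|\alpha|^2.$$

*Proof.* By (A1) and homogeneity, we may take $\phi(t)=e^{-t}$ and $|\alpha|=1$. The diagonal contributes $1$. With $Z$ and $\mu$ as in (F4), it remains to bound $\mathbb E\sup_\Sigma|Z(e^{-z^\top\Sigma z})|$. Write $\|\cdot\|$ for the norm of $L_2(\mu)$.

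*Step 1.* Split vectors $w_1,\dots,w_{4m}\in\mathbb R^d$ into four blocks of size $m$. Let $b_a(z)$ be the average of $(w_l^\top z)^2$ over block $a$, and define
$$D_w=2e^{-(b_1+b_2+b_3+b_4)/4}-\frac12\sum_{a<a'}e^{-(b_a+b_{a'})/2}+\frac14\sum_ae^{-b_a}.$$
Let $\mathcal D_m$ be the class of all such functions. The combination vanishes if $u\mapsto e^{-u}$ is replaced by $1$, $u$ or $u^2$.

Now draw the $w_l$ independently from $N(0,\Sigma)$, and put $t=z^\top\Sigma z$. Then $b_a=t\beta_a$ with $\beta_a\sim\chi^2_m/m$. Lemma 5 with $q=3$, together with the convexity of $|u-1|^3$, gives
$$|D_w(z)|\le\tfrac32\sum_a|\beta_a-1|^3.$$
Since $\mathbb E(\beta_a-1)^6\le Cm^{-3}$, we obtain, uniformly in $\Sigma$,
$$\mathbb E_w\|D_w\|\le Cm^{-3/2}. \tag{2}$$

Let $g_m(z)=(1+2t/m)^{-m/2}$, which tends to $e^{-t}$. At level $m$ we have $\mathbb E_wD_w=(2g_{4m}-g_{2m})-(2g_{2m}-g_m)$. Therefore
$$e^{-z^\top\Sigma z}=2g_2-g_1+\sum_{m=1,2,4,\dots}\mathbb E_wD_w. \tag{3}$$

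*Step 2.* We have $e^{-u^2}=e^{-\min(u,0)^2}+e^{-\max(u,0)^2}-1$, and a monotone function of $w^\top z$ gives a class of pseudo-dimension at most $d$. By (F3), the class $\{e^{-(w^\top z)^2}\}$ thus has entropy at most $Cd\log(2/\varepsilon)$.

The function $D_w$ is a polynomial in the $4m$ variables $e^{-(w_l^\top z)^2/(4m)}\in[0,1]$. It is bounded by $3$, and each partial derivative is bounded by $6$. Hence
$$\log N(\varepsilon,\mathcal D_m,L_2(\mu))\le Cmd\log(Cm/\varepsilon).$$
For $m^{-3/2}\le r\le6$, (F4) then gives
$$\mathbb E\sup_{h\in\mathcal D_m,\ \|h\|\le r}|Z(h)|\le Cmd\,r\log(2m).$$
Summing over the $O(\log(2m))$ shells with radii $r=2^jm^{-3/2}$, we get
$$\mathbb E\,\Theta_m\le Cmd\log^2(2m),\qquad\text{where }\ \Theta_m=\sup_{h\in\mathcal D_m}\frac{|Z(h)|}{\|h\|+m^{-3/2}}.$$

*Step 3.* By linearity of $Z$ and (2), every $\Sigma$ satisfies
$$|Z(\mathbb E_wD_w)|\le\Theta_m\big(\mathbb E_w\|D_w\|+m^{-3/2}\big)\le Cm^{-3/2}\Theta_m.$$
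The series in (3) therefore contributes at most $Cd\sum_{m=1,2,4,\dots}m^{-1/2}\log^2(2m)\le Cd$.

The functions $g_1$ and $g_2$ are averages of products of at most two functions of the form $e^{-(w^\top z)^2}$. They contribute at most $Cd$ by (F3) and (F4). ∎

Since $\sup_{\|f\|_{\mathcal H_\Sigma}\le R}\langle\sigma,f\rangle=R(\sigma^\top K_\Sigma\sigma)^{1/2}$, Proposition 6 implies
$$\mathbb E\sup_{f\in\mathcal F(R)}\frac1n\langle\sigma,f\rangle\le CR\sqrt{d/n}. \tag{4}$$

### A.2 A counting bound

To avoid logarithms, we approximate the Gram matrix by polynomials of bounded degree on a small number of pieces.

**Lemma 7.** *Fix $x_1,\dots,x_n$ with $n\ge2$. There is a family $\mathcal P$ of at most $\exp(C(d^2+\sqrt n))$ matrices, whose entries are polynomials in $\Sigma$ of degree less than $30$, with the following property. For each $\Sigma\succeq0$, some $P\in\mathcal P$ satisfies*
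$$\max_{i,j}|(K_\Sigma-P(\Sigma))_{ij}|\le n^{-3}.$$

*Proof.* Let $0=\tau_0<\dots<\tau_L$, with $L\le n^3$, be the points where $\phi$ is a multiple of $n^{-3}$. Put $\delta=n^{-1/10}/3$. Given $\Sigma$, take $W$ from (F2) for the vectors $z=x_i-x_j$. For each such $z$, let $t=z^\top\Sigma z$ and $\tilde t=|Wz|^2$.

Suppose that $\tilde t\in[\tau_l/(1+\delta),\tau_l(1+\delta)]$ for some $l\ge1$, and take the first such $l$. Then $|t/\tau_l-1|\le3\delta$. We use the entry $T_{30,\tau_l}(z^\top\Sigma z/\tau_l)$, whose error is at most $(3\delta)^{30}=n^{-3}$ by Lemma 5.

Otherwise, $t$ and $\tilde t$ lie on the same side of every $\tau_l$ with $l\ge1$. We then use the constant $\phi(\tau_l)$, where $l$ is the largest index with $\tau_l\le\tilde t$. Its error is again at most $n^{-3}$.

These choices depend only on the signs of at most $2n^5$ quadratic polynomials in the $O(dn^{1/5}\log n)$ entries of $W$. By (F1),
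$$\log|\mathcal P|\le Cdn^{1/5}\log^2n\le C(d^2+\sqrt n).\qquad∎$$

Fix $v_1,\dots,v_m\in\mathbb R^n$, real numbers $c_1,\dots,c_m$, and $B\ge1$. Call $y\in\{\pm1\}^m$ *feasible* if there are $\Sigma$, a function $f$ with $\|f\|_{\mathcal H_\Sigma}\le B$, and a set $J$ of at least $0.9m$ indices such that
$$y_j(\langle v_j,f\rangle-c_j)\ge1,\qquad v_j^\top K_\Sigma v_j\le1,\qquad|v_j|\le1\qquad(j\in J).$$

**Lemma 8.** *There is a universal $C_0$ such that, if $n\ge\max\{5,B^2\}$ and $m\ge C_0(d^2+\sqrt n+B^2)$, then at most $2^{3m/4}$ vectors are feasible.*

*Proof.* Let $y$ be feasible. We run the perceptron (Novikoff, 1962), starting from $\tilde f=0$. While some $j\in J$ has $y_j(\langle v_j,\tilde f\rangle-c_j)<\frac12$, add $\frac12y_j\sum_iv_{ji}k_\Sigma(x_i,\cdot)$ to $\tilde f$. Each update decreases $\|f-\tilde f\|^2_{\mathcal H_\Sigma}$ by
$$y_j\langle v_j,f-\tilde f\rangle-\tfrac14v_j^\top K_\Sigma v_j>\tfrac14.$$
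There are thus at most $T=\lfloor4B^2\rfloor$ updates. We obtain $a\in\mathbb Z^m$, supported on $J$, with $\|a\|_1\le T$ and
$$y_j\Big(\frac12\sum_la_l\,v_j^\top K_\Sigma v_l-c_j\Big)\ge\frac12\qquad(j\in J).$$

Replace $K_\Sigma$ by $P(\Sigma)$ from Lemma 7. Since $\|v_j\|_1\le\sqrt n$ on $J$, the left side changes by at most $\frac T2n^{-2}\le2/n<\frac12$. So $y$ agrees on $J$ with a sign vector of $m$ polynomials in $\Sigma$, and these polynomials are determined by $(a,P)$.

There are at most $\binom{2m+T}T\le(3em/T)^T$ choices of $a$. By (F1), the number of feasible vectors is at most
$$(3em/T)^T\cdot e^{C(d^2+\sqrt n)}\cdot(240em/d^2)^{d^2}\cdot2^{m/2}.$$
Since $u\log(1/u)\to0$ as $u\to0$, the product of the first three factors is at most $2^{m/4}$ when $C_0$ is large. ∎

**Proof of Theorem 2.** Suppose that $n$ points are shattered. The left side of (4) is then at least $1$, so $n\le CdR^2$.

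If $n\ge\max\{5,R^2\}$, apply Lemma 8 with $m=n$, $v_j=e_j$, $c_j=0$ and $B=R$. Every vector is feasible, so $n<C_0(d^2+\sqrt n+R^2)$. In all cases $n\le C(d^2+R^2)$. ∎

### A.3 A local bound

We next convert Lemma 8 into a bound on a local Gaussian width. An entropy integral would lose a logarithm here. We instead split one Gaussian vector into many, and show that a large width would make too many sign vectors feasible.

**Lemma 9.** *Suppose that $H:=d^2+\sqrt n\le n/441$, and put $r=R/\sqrt H$. Fix $x_1,\dots,x_n$ and $f^*$. For a standard Gaussian vector $\xi\in\mathbb R^n$, let*
$$\Gamma(\xi)=\sup\big\{n^{-1/2}\langle\xi,h\rangle:\ h=\theta(f-f^*),\ f\in\mathcal F(R),\ \theta\in[0,1],\ \|h\|_n\le r\big\}.$$
*Then $\mathbb E\,\Gamma^2\le CR^2$.*

*Proof.* Let $m=\lceil C_1H\rceil$ for a large universal $C_1\ge442C_0$. The function $\Gamma$ is nonnegative and $r$-Lipschitz. By Gaussian concentration, it suffices to show that $\Pr(\Gamma>21r\sqrt m)<\frac12$. Suppose that this fails.

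Write $\xi=m^{-1/2}\sum_{j\le m}\xi^j$ with independent standard Gaussian vectors $\xi^j$. Then $\xi^j=m^{-1/2}\xi+\eta^j$, where $(\eta^j)_j$ is independent of $\xi$ and $\eta^j\sim N(0,(1-1/m)I)$.

Proposition 6, applied with $\alpha_i=|\xi_i|$, gives $\mathbb E\sup_\Sigma\xi^\top K_\Sigma\xi\le Cdn$. By Markov's inequality and the choice of $C_1$, the event
$$\mathscr E=\Big\{\Gamma>21r\sqrt m,\quad\sup_\Sigma\xi^\top K_\Sigma\xi\le mn,\quad|\xi|^2\le mn\Big\}$$
has probability at least $3/8$.

Fix $\xi\in\mathscr E$. Choose an admissible $h=\theta(f-f^*)$, with $\|f\|_{\mathcal H_\Sigma}\le R$, such that $n^{-1/2}\langle\xi,h\rangle>21r\sqrt m$. Conditionally on $\xi$, each of the inequalities
$$n^{-1/2}\langle\eta^j,h\rangle\ge-20r,\qquad\eta^{j\top}K_\Sigma\eta^j\le400n,\qquad|\eta^j|^2\le400n$$
fails with probability at most $1/400$. Hence, with conditional probability at least $0.9$, all three hold for at least $0.9m$ indices. For those indices,
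$$n^{-1/2}\langle\xi^j,f-f^*\rangle\ge r,\qquad\xi^{j\top}K_\Sigma\xi^j\le441n,\qquad|\xi^j|^2\le441n.$$

Set $v_j=\xi^j/(21\sqrt n)$, $c_j=(21/r)\langle v_j,f^*\rangle$ and $B=21\sqrt H$. The function $21f/r$ shows that $(1,\dots,1)$ is feasible with probability greater than $1/3$.

A vector $y$ is feasible for $(\xi^j)_j$ exactly when $(1,\dots,1)$ is feasible for $(y_j\xi^j)_j$, and these two families have the same law. The expected fraction of feasible vectors therefore exceeds $1/3$. Lemma 8 bounds this fraction by $2^{-m/4}$, a contradiction. ∎

**Proof of Theorem 1.**

*Step 1.* We reduce the risk to an offset Rademacher complexity (Liang et al., 2015). Let $h$ range over $\mathcal F_1(R)-f^*$, and put
$$\Omega=\mathbb E\sup_h\Big[\frac{16}n\langle\sigma,h\rangle-\|h\|_n^2\Big].$$
Let $\hat h=\hat f-f^*$ and $\epsilon_i=y_i-f^*(x_i)$. By (1), $\|\hat h\|_n^2\le\frac2n\langle\epsilon,\hat h\rangle+\frac1n$. Therefore
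$$\|\hat h\|^2_{L_2(\Pi)}\le\sup_h\big[\|h\|_{L_2(\Pi)}^2-3\|h\|_n^2\big]+\sup_h\Big[\frac8n\langle\epsilon,h\rangle-\|h\|_n^2\Big]+\frac4n.$$

For the first supremum, let $P_n$ and $P_n'$ be the empirical measures of the sample and of an independent copy. We have
$$P_n'h^2-3P_nh^2=2(P_n'-P_n)h^2-(P_n'+P_n)h^2.$$
Symmetrization bounds the expected supremum by $2\,\mathbb E\sup_h[\frac2n\langle\sigma,h^2\rangle-\|h\|_n^2]$. Since $|h|\le2$, this is at most $2\Omega$ by (F5).

For the second supremum, condition on the inputs and replace $\epsilon_i$ by $\sigma_i(y_i-y_i')$, where $y_i'$ is a conditionally independent copy of $y_i$. This can only increase the expectation. Since $|y_i-y_i'|\le2$, (F5) bounds the result by $\Omega$. Thus
$$\mathbb E\|\hat h\|_{L_2(\Pi)}^2\le3\Omega+4/n.$$

*Step 2.* The risk is always at most $4$, and (4) gives $\Omega\le CR\sqrt{d/n}$. It remains to obtain the third term of $\Psi$. We may assume that $H\le n/441$, since that term is otherwise at least $1/441$.

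The definition of $\Gamma$ gives, for every $h$,
$$\frac1n\langle\xi,h\rangle\le\frac\Gamma{\sqrt n}\Big(1+\frac{\|h\|_n}r\Big).$$
By Jensen's inequality, replacing $\sigma$ by $\sqrt{\pi/2}\,\xi$ can only increase $\Omega$. Maximizing over $\|h\|_n$ and using Lemma 9, we get
$$\Omega\le C\,\mathbb E\Big[\frac\Gamma{\sqrt n}+\frac{\Gamma^2}{nr^2}\Big]\le C\Big(\frac R{\sqrt n}+\frac Hn\Big)\le C\Big(\frac R{\sqrt n}+\frac{d^2}n\Big).\qquad∎$$

## Appendix B. Proof of Theorem 3

Random projections are a standard tool for margin classifiers (Arriaga and Vempala, 2006), and complex ones have been used to sketch dot product kernels (Wacker et al., 2024). We combine them with ball growing (Awerbuch, 1985) and the description of the Gaussian RKHS by entire functions (Steinwart et al., 2006).

After rescaling $\Sigma$, we may take $\phi(t)=e^{-t/2}$. Let $x_1,\dots,x_n$ be shattered. We may assume that $n\ge4R^2$ and that $n$ exceeds a large universal constant. We will prove
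$$n\le C(dR\log^9n+R^2\log^3n). \tag{5}$$
This suffices. If $R>d$, Theorem 2 gives $n\le CR^2$. If $R\le d$, it gives $n\le Cd^2$, and (5) then gives $n\le CdR\log^9(2d)$.

Fix a labeling $y$, a function $f$ realizing it, and its matrix $\Sigma=A^\top A$ with $A\in\mathbb R^{d\times d}$. We construct a short description of a large part of $y$.

*Step 1 (clusters).* Take $W_0$ from (F2) with $\delta=1$ for the vectors $x_i-x_j$. Put $\varrho(i,j)=|W_0(x_i-x_j)|$ and $\ell=\sqrt{12\log n}$.

Let $c$ be the smallest remaining index, and let $B_l$ be the set of remaining indices within $\varrho$-distance $l\ell$ of $c$. Choose the least $l\ge0$ with $|B_{l+1}|\le2|B_l|$. Then $l\le\log_2n$. Declare $B_l$ a cluster with anchor $c$, remove $B_{l+1}$, and repeat until no index remains.

The union $I$ of the clusters has $|I|\ge n/2$. Indices in different clusters have $\varrho(i,j)>\ell$, and hence $k_\Sigma(x_i,x_j)\le n^{-3}$. For $i\in I$ with anchor $c(i)$, put $z_i=A(x_i-x_{c(i)})$. Then
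$$|z_i|^2\le\Lambda:=2\ell^2\log_2^2n=O(\log^3n).$$
The clustering is determined by the signs of $O(n^2\log n)$ quadratic polynomials in $W_0$. By (F1), at most $\exp(Cd\log^2n)$ clusterings occur as $y$ varies.

*Step 2 (exponential sums).* Run the perceptron of Lemma 8 on the points of $I$. It returns $\tilde f=\frac12\sum_{j\in I}a_jk_\Sigma(x_j,\cdot)$ with integer coefficients, $\|a\|_1\le4R^2\le n$, and $y_i\tilde f(x_i)\ge\frac12$ on $I$. The distance to $f$ never increases, so $\|\tilde f\|_{\mathcal H_\Sigma}\le2R$.

For each cluster, define
$$G_c(z)=\sum_{j:\,c(j)=c}b_je^{z_j^\top z}\quad(z\in\mathbb C^d),\qquad b_j=\tfrac12a_je^{-|z_j|^2/2}.$$
Let $\|\cdot\|$ be the RKHS norm of the kernel $e^{z^\top z'}$ on $\mathbb R^d$. Thus $|G(z)|\le\|G\|e^{|z|^2/2}$ for real $z$. Dropping the terms between different clusters gives
$$y_iG_{c(i)}(z_i)\ge\tfrac14e^{|z_i|^2/2}\quad(i\in I),\qquad\sum_c\|G_c\|^2\le5R^2. \tag{6}$$

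*Step 3 (derivatives).* Put $\theta^2=1-1/\Lambda$. Each $G=G_c$ satisfies, in any orthonormal coordinates,
$$\sum_\alpha\frac{\Lambda^{-|\alpha|}}{\alpha!}\big\|(\partial^\alpha G)(\theta\,\cdot)\big\|^2=\|G\|^2, \tag{7}$$
where $\alpha$ runs over multi-indices. Indeed, $\|(\partial^\alpha G)(\theta\,\cdot)\|^2=\sum_{j,l}b_jb_lz_j^\alpha z_l^\alpha e^{\theta^2z_j^\top z_l}$, and the sum over $\alpha$ supplies the factor $e^{z_j^\top z_l/\Lambda}$.

By (6) and (7), the quadratic form $w\mapsto\sum_c\|(\partial_wG_c)(\theta\,\cdot)\|^2$ has trace at most $5\Lambda R^2$. Let $p=\lceil C_2\Lambda^2R\rceil$ for a large universal $C_2$. Let $U$ be the span of the top $\min\{p,d\}$ eigenvectors of this form, and let $Q$ be the orthogonal projection onto $U^\perp$. On unit vectors of $U^\perp$, the form is at most $5\Lambda R^2/p$.

Fix $i\in I$, and write $G=G_{c(i)}$ and $\omega=e^{|z_i|^2}$. If $z$ is real and $|z|^2\le|z_i|^2+1$, then $|z|^2/\theta^2\le|z_i|^2+3$. Evaluating at $z/\theta$ therefore gives
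$$|Q\nabla G(z)|^2\le\frac{C\omega\Lambda R^2}p,\qquad\sum_\alpha\frac{\Lambda^{-|\alpha|}}{\alpha!}|\partial^\alpha G(z)|^2\le C\omega R^2. \tag{8}$$

*Step 4 (a complex projection).* Let $S\in\mathbb C^{p\times d}$ have independent circular complex Gaussian entries with $\mathbb E|S_{ab}|^2=1$. Define
$$M=(\mathrm{Id}-Q)+p^{-1}QS^*SQ.$$
This matrix is Hermitian and positive semidefinite, with rank at most $2p$.

If $Qz_i=0$, then $Mz_i=z_i$. Otherwise, put $\chi=|SQz_i|^2/(p|Qz_i|^2)$. Expanding in a real orthonormal basis of $U^\perp$ that contains $Qz_i/|Qz_i|$, we find
$$Mz_i=z'+\tau\zeta,\qquad z'=z_i+(\chi-1)Qz_i,\qquad\tau^2=\chi|Qz_i|^2/p.$$
Here $\zeta$ is a standard complex Gaussian vector in the other coordinates of $U^\perp$, and it is independent of $\chi$.

The variable $\chi$ is an average of $p$ standard exponential variables. So $|\chi-1|\le10/\sqrt p$ with probability at least $0.99$. Condition on such a value. For large $C_2$, the bounds (8) hold along the segment from $z_i$ to $z'$. Hence
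$$|G(z')-G(z_i)|^2\le C\omega\Lambda^2R^2/p^2.$$
We also have $\tau^2\le2\Lambda/p\le1/\Lambda$. The monomials $\zeta^\alpha$ are orthogonal, with $\mathbb E|\zeta^\alpha|^2=\alpha!$. Letting $\alpha$ run over multi-indices in the coordinates of $\zeta$, we obtain from (8)
$$\begin{aligned}
\mathbb E_\zeta|G(z'+\tau\zeta)-G(z')|^2&=\sum_{\alpha\ne0}\frac{\tau^{2|\alpha|}}{\alpha!}|\partial^\alpha G(z')|^2\\
&\le\tau^2|Q\nabla G(z')|^2+C(\tau^2\Lambda)^2\omega R^2\le\frac{C\omega\Lambda^4R^2}{p^2}.
\end{aligned}$$
Both errors are at most $C\omega/C_2^2$. For large $C_2$, it follows that
$$\Pr\big(|G(Mz_i)-G(z_i)|>\tfrac18e^{|z_i|^2/2}\big)\le0.02.$$

By Markov's inequality, with probability at least $0.8$ this event occurs for at most a tenth of $I$. Moreover $\Pr(\chi>2)\le(2/e)^p$, so with probability at least $0.9$ we have $z_i^\top Mz_i\le2\Lambda$ for all $i\in I$. Fix $S$ with both properties. By Cauchy–Schwarz, $|z_j^\top Mz_i|\le2\Lambda$ for all $i,j\in I$. By (6),
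$$y_i\operatorname{Re}\sum_{j:\,c(j)=c(i)}b_je^{z_j^\top Mz_i}\ge\frac18\qquad\text{for at least }0.9|I|\text{ indices }i\in I. \tag{9}$$

*Step 5 (counting).* Round each $b_j$, and the real and imaginary parts of each exponent in (9), toward zero to a multiple of $e^{-3\Lambda}$. Each sum changes by at most $Cne^{-\Lambda}<\frac18$. The clustering and the rounded data thus determine a sign vector that agrees with $y$ on at least $0.9|I|$ indices of $I$.

The vector $b$ has at most $4R^2$ nonzero entries, each of size at most $n$. It therefore has at most $\exp(CR^2\Lambda)$ rounded values.

Write $A^\top MA=W^*W$ with $W\in\mathbb C^{2p\times d}$. Given the clustering, the real and imaginary parts of the exponents are quadratic polynomials in the $4pd$ real coordinates of $W$. Their rounded values are determined by $O(n^2\Lambda e^{3\Lambda})$ sign conditions. By (F1), there are at most $\exp(Cpd\Lambda)$ possibilities.

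Each description is compatible with at most $2^{n-|I|}2^{|I|/2}\le2^{3n/4}$ labelings. All $2^n$ labelings occur, so
$$n\le C\big(d\log^2n+R^2\Lambda+pd\Lambda\big).$$
This is (5). ∎

## Appendix C. Proof of Theorem 4 (lower bounds)

For parts 1 and 2, we construct sets on which $\mathcal F(R)$ interpolates every sign vector exactly. In this appendix, constants may depend on $\phi$.

*Step 1 (the term $R^2$).* Take $N$ distinct points and $\Sigma=t\,\mathrm{Id}$. Put $\nu_0=\nu(\{0\})<1$. As $t\to\infty$,
$$K_\Sigma\to\nu_0\mathbf 1\mathbf 1^\top+(1-\nu_0)\,\mathrm{Id}.$$
For large $t$, each sign vector $y$ thus has an interpolant of squared norm $y^\top K_\Sigma^{-1}y\le2N/(1-\nu_0)$. This gives $cR^2$ points and proves parts 1 and 2 for $d=1$.

For $d\ge2$ and an integer $1\le p\le d/2$, we use the $p(d-p)$ points
$$x_{ab}=e_a+e_b\qquad(1\le a\le p<b\le d)$$
with labels $y_{ab}$. Both constructions below use the standard representation of a sign matrix with $p$ rows by unit vectors at margin $p^{-1/2}$.

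*Step 2 (part 1).* By (A3), there is $s_0$ with $0<\nu([0,s_0])<1$. Write $\phi=\phi_1+\phi_2$, splitting the integral in (A1) into $s\le s_0$ and $s>s_0$. Define
$$\psi(t)=\frac{\phi_1(t)}{\phi_1(2)}-\frac{\phi_2(t)}{\phi_2(2)}.$$
Then $\psi(2)=0$. Also $\psi'(2)>0$, because $-\phi_1'(2)/\phi_1(2)\le s_0<-\phi_2'(2)/\phi_2(2)$.

The kernel $k_\Sigma$ is the sum of the kernels with profiles $\phi_1$ and $\phi_2$. Their sections at the origin have norm at most $1$ in $\mathcal H_\Sigma$. Hence $x\mapsto\psi(x^\top\Sigma x)$ has norm at most $1/\phi_1(2)+1/\phi_2(2)$.

There is $\beta>0$ such that, for each $v\in[-1,1]$, the equation $\psi(2+2t)=\beta v$ has a solution with $|t|\le|v|$. Let $t_{ab}$ be such a solution for $v=y_{ab}/\sqrt p$. Define $A:\mathbb R^d\to\mathbb R^{p+1}$ by
$$Ae_a=e_a,\qquad Ae_b=\Big(t_{1b},\dots,t_{pb},\big(1-\textstyle\sum_at_{ab}^2\big)^{1/2}\Big).$$
Then $|Ax_{ab}|^2=2+2t_{ab}$. The function $f(x)=\beta^{-1}\sqrt p\,\psi(|Ax|^2)$ interpolates $y$ and has norm at most $C\sqrt p$.

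Taking $p=\min\{\lfloor cR^2\rfloor,\lfloor d/2\rfloor\}$ gives $c\min\{dR^2,d^2\}$ points. Together with Step 1, this proves part 1.

*Step 3 (part 2).* Take $\phi(t)=e^{-t/2}$. Define $A:\mathbb R^d\to\mathbb R^p\times\mathbb R^p$ by
$$Ae_a=(e_a,0),\qquad Ae_b=\big(0,\ p^{-1/2}(y_{ab})_{a\le p}\big).$$
Let
$$g(u,u')=e\sqrt p\;e^{-(|u|^2+|u'|^2)/2}\,u^\top u'.$$
Then $g(Ax_{ab})=y_{ab}$. The functions $e^{-|z|^2/2}z^\alpha/\sqrt{\alpha!}$ are orthonormal in the Gaussian RKHS (Steinwart et al., 2006). So $g\circ A$ has norm at most $ep$.

Taking $p=\min\{\lfloor R/e\rfloor,\lfloor d/2\rfloor\}$ gives $c\min\{dR,d^2\}$ points. Since $dR\le R^2$ when $R\ge d$, this and Step 1 prove part 2.

*Step 4 (part 3).* Write $\Psi=\Psi(n,d,R)$. Let $\rho^2=c_1\Psi$ and $B=R/\rho$, with $c_1$ small enough that $\rho\le\frac12$ and $B\ge R_0$. By Steps 1 and 2, there is a set $\mathcal X$ of
$$N\ge c\min\{dB^2,\ d^2+B^2\}$$
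points on which $\mathcal F(R)$ interpolates $\rho y$ for every sign vector $y$. Let $\Pi$ be uniform on $\mathcal X$. Let $Y\in\{\pm1\}$ have conditional mean $\rho y_i$ at the $i$th point. Then (A2) holds.

The definition of $\Psi$ implies $n\Psi\le dR^2/\Psi$ and $n\Psi\le2d^2+4R^2/\Psi$. Since $B^2\ge R^2/\Psi$, we get $n\rho^2\le4c_1N/c$.

If two sign vectors differ in one coordinate, the Kullback–Leibler divergence between the corresponding samples is
$$\frac nN\,\rho\log\frac{1+\rho}{1-\rho}\le\frac{4n\rho^2}N\le\frac12$$
for small $c_1$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) shows that, for some $y$, any estimator gets a constant fraction of the signs wrong in expectation. Each wrong sign contributes at least $\rho^2/N$ to the squared error. The minimax risk is therefore at least a constant times $\rho^2=c_1\Psi$. ∎
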